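# Lower bounds for linear reformulations of linear bilevel multiobjective programs with a fixed number of objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the lower level duality gap turns a linear bilevel multiobjective programming problem into a single level problem with a bilinear term. In this paper we determine how expensive it can be to remove that term. We consider single level linear multiobjective problems, with arbitrary real coefficients and auxiliary variables, that have the same optimal value as the bilevel problem for every choice of upper level weights. If the bilevel problem has $M$ extreme supported Pareto outcomes, then $M$ inequalities suffice. We prove that for every $\delta>0$ there are a fixed number of upper level objectives and an infinite family of problems, of size polylogarithmic in $M$, for which $M^{1-\delta}$ inequalities are necessary. With five objectives we obtain a bound exponential in the number of variables and constraints, for a family whose weighted problems are solvable in polynomial time. No complexity assumption is used. The proofs give explicit polytopes with $M$ vertices and extension complexity at least $M^{1-\delta}$, in a dimension depending only on $\delta$. They also show that polyhedral lifts approximating the $3\times3$ positive semidefinite cone to accuracy $\varepsilon$ need $\Omega(\varepsilon^{-1/4}/\log(1/\varepsilon))$ inequalities.

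**Keywords:** linear bilevel multiobjective programming; duality gap; Pareto front; extension complexity; nonnegative rank

## 1 Introduction

In a linear bilevel multiobjective programming (LBMP) problem, a leader optimizes several linear objectives while part of the variables is chosen by a follower, who solves a linear problem with one or more objectives. Most solution methods begin by passing to a single level problem.

Anandalingam and White [1] penalize the follower's duality gap in the scalar case. Lv and Wan [2] carry this approach over to several objectives at both levels. For given upper level weights they obtain a bilinear program, which they treat by a sequence of linear programs. Glackin *et al.* [3] and Pieume *et al.* [4] describe the feasible set through efficient sets of auxiliary linear problems, and Alves *et al.* [5] use a multiobjective mixed 0-1 program. Each of these reformulations keeps a nonconvex element: a product of variables, an efficiency constraint or a binary variable.

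For the weighted problems of [2], this element can in principle be removed. Only the convex hull of the leader's outcomes matters. Hence a linear multiobjective problem with one nonnegative variable for each of the $M$ extreme supported outcomes gives the right value for all weights. Since $M$ may be exponentially large, the question is whether auxiliary variables allow a much smaller linear problem, at least when there are few objectives. NP-hardness, which Sugishita and Carvalho [6] establish even for one upper level variable, does not answer this. It gives only conditional conclusions, and none for families whose weighted problems are easy.

With a fixed number of objectives, the question concerns the *extension complexity* of a polytope of fixed dimension. This is the least number of inequalities of a polyhedron that projects onto it. Large savings are known in this setting. Ben-Tal and Nemirovski [7] approximate the disc to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ inequalities. Bogomolov *et al.* [8] describe the standard cyclic polytopes with $M$ vertices by polylogarithmically many inequalities. Shitov [9] shows that $o(M)$ inequalities suffice for every $M$-gon.

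The exponential lower bounds of Fiorini *et al.* [10] and Rothvoss [11] need growing dimension. In fixed dimension, Fiorini, Rothvoss and Tiwary [12] and Padrol [13] obtain $\Omega(\sqrt M)$ for generic polytopes, and a counting argument in [12] gives nearly as much for some integer polygons. Kwan, Sauermann and Zhao [14] show that $\sqrt M$ is the true order for natural random polytopes of any fixed dimension. They reach $M^{1-o(1)}$ in a dimension $M^{o(1)}$ that grows with $M$. To our knowledge, no exponent above $1/2$ was known in any fixed dimension, and no positive exponent was known there for an explicit family with polynomially bounded integer coordinates.

In this paper we show that listing the outcomes is almost optimal in the worst case. We prove the following.

- For every $\delta>0$ there is a dimension $q$ with an infinite family of explicit integer polytopes that have $M$ vertices and extension complexity at least $M^{1-\delta}$ (Theorem 3.3).
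- These polytopes arise from LBMP problems with $q$ upper level objectives, one upper level variable and size polylogarithmic in $M$. The penalized problem contains a single product of two linear forms, yet every linear reformulation needs $M^{1-\delta}$ inequalities (Theorem 4.2).
- Five objectives suffice for an exponential lower bound, on a family whose weighted problems are polynomially solvable (Theorem 4.1).
- The $3\times3$ positive semidefinite cone has no polyhedral approximation of size polylogarithmic in $1/\varepsilon$ (Corollary 3.1). The earlier approximation bounds of Braun *et al.* [15] and Fawzi [16] concern matrices of growing order, and Fawzi's theorem for order three [17] concerns exact second-order cone representations.

The proofs start from the duality gap. A linear reformulation writes its own gap as a sum of products of multipliers and slacks, which is the factorization idea of Yannakakis [18]. We choose objectives for which the gap is a power of the vertical distance from a grid point to a hyperplane. We then show that, for any set of grid points, a random hyperplane rarely has many of the points near it but few very near it. In the plane this is a Fourier estimate of the kind used for the discrepancy of halfplanes by Hatami *et al.* [19] and Ahmed *et al.* [20]. Such an estimate loses a square root. To avoid the loss we localize it and compare three consecutive scales, in the manner of the three-ball inequalities of unique continuation. Test functions with vanishing moments, which we need for this step, appear in discrepancy theory in the form of finite differences [21].

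Section 2 defines the problem and its linear models. Section 3 proves the lower bounds, and Section 4 constructs the bilevel instances. Section 5 closes with some remarks.

## 2 Linear bilevel multiobjective programming problem and linear models

We consider the optimistic LBMP problem

$$
\begin{aligned}
&\max_{x\ge0,\;y}\ Cx+C'y\\
&\ \text{s.t. } y \text{ is an efficient solution of } \max_{y\ge0}\{Dy: A_1x+A_2y\le b\},
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $b\in\mathbb R^p$. The leader has $q$ objectives and the follower has $l$. We assume the following.

(A) The set $Z=\{(x,y)\ge0: A_1x+A_2y\le b\}$ is nonempty and compact.

Let $e$ be the all-ones vector and let $\Omega_q=\{\mu\in\mathbb R^q_+:e^T\mu=1\}$. The *outcome set* $\mathcal O$ consists of the vectors $Cx+C'y$ with $(x,y)$ feasible for (1). Its nondominated points form the *Pareto front*. The vertices of $\operatorname{conv}\mathcal O-\mathbb R^q_+$ are the *extreme supported outcomes*. We write

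$$v(\mu)=\max\{\mu^To:o\in\mathcal O\},\qquad \mu\in\Omega_q .$$

For $\lambda\in\Omega_l$ and $w\ge0$ with $w^TA_2\ge\lambda^TD$, the duality gap is $\pi=w^T(b-A_1x)-\lambda^TDy$. The weighted penalized problem of [2] is

$$
\max\{\mu^T(Cx+C'y)-K\pi:\ (x,y)\in Z,\ \lambda\in\Omega_l,\ w\ge0,\ w^TA_2\ge\lambda^TD\}.\tag{2}
$$

**Remark 2.1** A point of $Z$ is feasible for (1) exactly when $\pi=0$ for some such $(\lambda,w)$ with $\lambda>0$. Thus the feasible set is a union of faces of $Z$. In particular, $\mathcal O$ is compact and has at most $2^{n+m+p}$ extreme supported outcomes.

If $l=1$, the value of (2) equals $v(\mu)$ for all $\mu$ once $K$ is large. Indeed, $\min_w\pi$ is concave on $Z$, so the maximum is attained at a vertex of $Z$. A large $K$ excludes the finitely many vertices with a positive gap.

We compare (2) with single level linear multiobjective problems

$$\max\{Gt+g:\ Bt\le h,\ B't=h'\}\tag{3}$$

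having $q$ objectives. The coefficients are arbitrary real numbers, and the numbers of variables and equations are unrestricted. Let $\hat v(\mu)$ be the supremum of $\mu^T(Gt+g)$ over the feasible set of (3).

**Definition 2.1** The *size* of (3) is the number of rows of $B$. Problem (3) is an *$\varepsilon$-model* of a nonempty compact set $\mathcal O\subset\mathbb R^q$, or of a problem with that outcome set, if $|\hat v(\mu)-v(\mu)|\le\varepsilon$ for all $\mu\in\Omega_q$.

**Remark 2.2** This notion depends only on $\operatorname{conv}\mathcal O$, and an extended formulation of $\operatorname{conv}\mathcal O$ is a $0$-model. If $o_1,\dots,o_M$ are the extreme supported outcomes, then $\max\{\sum t_io_i:t\ge0,\ \sum t_i=1\}$ is a $0$-model of size $M$.

Any problem (3) with the same Pareto front as (1) is also a $0$-model. Its outcome polyhedron has a nondominated point, and hence no nonzero nonnegative recession direction. In both problems, therefore, every outcome lies below a point of the common front.

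For a nonnegative function $S$ on a product $P\times Y$, the *nonnegative rank* $\operatorname{rk}_+S$ is the least $R$ such that

$$S(\xi,\eta)=\sum_{\nu=1}^R\alpha_\nu(\xi)\beta_\nu(\eta)\quad\text{with all }\alpha_\nu,\beta_\nu\ge0 .$$

The following proposition is the factorization argument of [15, 18], adapted to Definition 2.1.

**Proposition 2.1** *Suppose that $\mathcal O$ has an $\varepsilon$-model of size $R$. Let $o_\xi\in\mathcal O$ for $\xi\in P$, and let $\mu_\eta\in\Omega_q$ and $\bar v_\eta\ge v(\mu_\eta)$ for $\eta\in Y$. Then the function $\bar v_\eta+2\varepsilon-\mu_\eta^To_\xi$ has nonnegative rank at most $R+q+1$.*

*Proof* Let $Q$ be the outcome polyhedron of the model. We claim that $o_\xi-\varepsilon e\in Q-\mathbb R^q_+$. Otherwise separation would give $\mu\in\Omega_q$ with $\mu^To_\xi-\varepsilon>\hat v(\mu)\ge v(\mu)-\varepsilon$, which is impossible. Hence

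$$o_\xi-\varepsilon e=Gt_\xi+g-r_\xi$$

for some feasible $t_\xi$ and some $r_\xi\in\mathbb R^q_+$. By linear programming duality there is $w_\eta\in\mathbb R^R_+$ such that

$$\hat v(\mu_\eta)-\mu_\eta^T(Gt+g)=w_\eta^T(h-Bt)$$

for every feasible $t$. Therefore

$$\bar v_\eta+2\varepsilon-\mu_\eta^To_\xi=\big(\bar v_\eta+\varepsilon-\hat v(\mu_\eta)\big)+w_\eta^T(h-Bt_\xi)+\mu_\eta^Tr_\xi .$$

This is a sum of $1+R+q$ nonnegative products. □

To build instances, we use the known device of letting the follower evaluate a recursion by means of geometrically decreasing weights (compare [6]).

**Proposition 2.2** *For $j=1,\dots,m$, let $\mathcal L_j$ be a nonempty finite set of affine functions of $(x,y_1,\dots,y_{j-1})$, whose coefficients on $y$ have absolute value at most $3$. Fix $x$, define $y^*$ recursively by $y_j^*=\max_{\ell\in\mathcal L_j}\ell(x,y^*)$, and suppose that $y^*\in[0,2]^m$. Then $y^*$ is the unique optimal solution of*

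$$\max\Big\{-\sum_j8^{-j}y_j:\ y_j\ge\ell(x,y)\ \text{for all } j \text{ and }\ell\in\mathcal L_j,\ \ 0\le y\le2e\Big\}.$$

*Proof* Let $y$ be feasible and put $\Delta=y-y^*$. The function that attains the maximum defining $y_j^*$ gives $\Delta_j\ge-3\sum_{i<j}|\Delta_i|$. Hence $\Delta_j\ge|\Delta_j|-6\sum_{i<j}|\Delta_i|$. Since $\sum_{j>i}8^{-j}\le8^{-i}/7$, we obtain

$$\sum_j8^{-j}\Delta_j\ge\frac17\sum_j8^{-j}|\Delta_j|.\tag{4}$$

The right side is positive unless $y=y^*$. □

## 3 Main results

In this section $P\subset\mathbb Z^k\times\mathbb Z$ is a finite grid with points $\xi=(u,z)$, and $Y\subset\mathbb R^k\times\mathbb R$ is a box with points $\eta=(a,c)$. For even $d$ we put

$$s(\xi,\eta)=z-a^Tu-c,\qquad S_d(\xi,\eta)=s(\xi,\eta)^d+1 .$$

The ordinary rank of $S_d$ is bounded in terms of $k$ and $d$. We will show that its nonnegative rank is large. We write $\mathbb E$ for the average over $Y$, $t_+=\max\{t,0\}$, and $\hat f(\theta)=\int f(t)\exp(-2\pi i\theta t)\,dt$.

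The first lemma is a variant of the hyperplane separation bound [11]. Its point is that the largest entry enters only through a logarithm.

**Lemma 3.1** *Let $W:P\times Y\to\mathbb R$ be bounded and measurable, and put $W(U,\eta)=\sum_{\xi\in U}W(\xi,\eta)$ for $U\subset P$. Let $S\ge0$, $0<\sigma\le\bar\sigma$ and $\rho,T>0$. Suppose that*

(i) *$S\le\bar\sigma$ everywhere, and $S\le\sigma$ wherever $W>0$;*

(ii) *$\sum_{\xi}W(\xi,\eta)S(\xi,\eta)\ge T$ for every $\eta\in Y$;*

(iii) *$\mathbb E\,W(U,\eta)_+\le\rho$ for every $U\subset P$.*

*Then*

$$\operatorname{rk}_+S\ge\frac{T}{\rho\,\sigma\,(1+\ln(\bar\sigma/\sigma))}.$$

*Proof* Take a nonnegative factorization with $R=\operatorname{rk}_+S$ terms, scaled so that $\max_\xi\alpha_\nu(\xi)=1$. Then $\beta_\nu\le\bar\sigma$. For $0<t<1$ let $U_{\nu,t}=\{\xi:\alpha_\nu(\xi)>t\}$.

If $W(U_{\nu,t},\eta)>0$, then some $\xi\in U_{\nu,t}$ has $W(\xi,\eta)>0$, and so $t\beta_\nu(\eta)\le S(\xi,\eta)\le\sigma$. Thus, for every $\eta$,

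$$T\le\sum_\nu\int_0^1\beta_\nu(\eta)W(U_{\nu,t},\eta)\,dt\le\sum_\nu\int_0^1\min\{\bar\sigma,\sigma/t\}\,W(U_{\nu,t},\eta)_+\,dt .$$

Now average the right side over $\eta$, and use $\int_0^1\min\{\bar\sigma,\sigma/t\}\,dt=\sigma(1+\ln(\bar\sigma/\sigma))$. □

**Lemma 3.2** *Let $f_u\in L^2(\mathbb R)$ be given for finitely many $u\in\mathbb Z^k$, and let $I\subset\mathbb R^k$ be an axis-parallel cube of side $\ell$. Then*

$$\frac1{\ell^k}\int_I\int_{\mathbb R}\Big|\sum_uf_u(a^Tu+c)\Big|^2dc\,da\le\sum_u\int_{\mathbb R}\Big(1+\frac1{\ell|\theta|}\Big)^k|\hat f_u(\theta)|^2\,d\theta .$$

*Proof* By Plancherel's theorem, the inner integral equals

$$\int\Big|\sum_u\hat f_u(\theta)\exp(2\pi i\theta a^Tu)\Big|^2d\theta .$$

Fix $\theta\ne0$. The integrand has period $1/|\theta|$ in each coordinate of $a$. By orthogonality, its mean over a period cube is $\sum_u|\hat f_u(\theta)|^2$. The cube $I$ is covered by $\lceil\ell|\theta|\rceil^k$ period cubes, whose total volume is at most $(\ell+1/|\theta|)^k$. Integrating first over $a$ and then over $\theta$ proves the claim. □

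These two lemmas already settle the planar case.

**Theorem 3.1** *Let $k=1$, $N\ge8$, $P=\{0,\dots,N\}^2$ and $Y=[0,\frac14]\times[\frac N4,\frac N2]$. Then $\operatorname{rk}_+S_2=\Omega(\sqrt N/\log N)$.*

*Proof* Let $\phi=\mathbf 1_{[-2,2)}-2\cdot\mathbf 1_{[-1,1)}$ and $W=\phi(s)$. Condition (i) of Lemma 3.1 holds with $\sigma=5$ and $\bar\sigma=N^2+1$.

For each $u$ we have $au+c\in[N/4,3N/4]$. Hence the four integers $z$ with $s\in[-2,2)$ all lie in $\{0,\dots,N\}$. The corresponding values of $s$ are $t-2,t-1,t,t+1$ for some $t\in[0,1)$. Their contribution to $\sum_\xi WS_2$ is

$$(t-2)^2-(t-1)^2-t^2+(t+1)^2=4 .$$

So (ii) holds with $T=4(N+1)$.

Given $U\subset P$, let $f_u(t)=\sum_{z:(u,z)\in U}\phi(z-t)$. Then $W(U,\eta)=\sum_uf_u(au+c)$. The function $\phi$ has a primitive that is bounded by $1$ and vanishes outside $(-2,2)$. Consequently $f_u$ has a primitive $\Phi_u$ such that both $f_u$ and $\Phi_u$ are bounded by $4$ and supported in $[-2,N+2]$. It follows that $\|f_u\|_2^2=O(N)$ and

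$$\int\frac{|\hat f_u|^2}{|\theta|}\,d\theta=2\pi\int|\hat f_u|\,|\hat\Phi_u|\,d\theta\le2\pi\|f_u\|_2\|\Phi_u\|_2=O(N).$$

Lemma 3.2 gives

$$\mathbb E\,W(U,\eta)^2\le\frac4N\sum_{u=0}^N\int\Big(1+\frac4{|\theta|}\Big)|\hat f_u|^2\,d\theta=O(N).$$

Thus (iii) holds with $\rho=O(\sqrt N)$, and Lemma 3.1 applies. □

We now turn to the nearly linear bound. Fix an even $d\ge4$, let $N$ be a sufficiently large power of two, and put

$$
\begin{gathered}
J=3(d-1),\qquad k=d(d-2)J,\qquad \Lambda=N^d,\qquad H=\Lambda^J,\\
P=\{0,\dots,N-1\}^k\times\{0,\dots,4H-1\},\qquad Y=\Big[0,\frac H{kN}\Big]^k\times[H,2H].
\end{gathered}\tag{5}
$$

Note that $N^k=H^{d-2}$ and $|P|=4H^{d-1}$. From now on, implied constants depend only on $d$.

Let $\psi$ be the even polynomial of degree at most $d-2$ that satisfies

$$\int_{-1}^1\psi(t)t^j\,dt=\int_{-\Lambda}^{\Lambda}t^j\,dt,\qquad j=0,2,\dots,d-2.\tag{6}$$

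The matrix of this linear system is a nonsingular Gram matrix depending only on $d$, and the right sides are at most $2\Lambda^{d-1}$. Hence there is a constant $\gamma\ge1$, depending only on $d$, such that

$$|\psi|\le\kappa:=\gamma\Lambda^{d-1}\quad\text{on }[-1,1].$$

We will use that $\kappa\ge\Lambda$ and $\kappa^3=\gamma^3H$.

For $U\subset P$ and $0\le i\le J$, let

$$V_i(\eta)=\big|\{\xi\in U:|s(\xi,\eta)|\le\Lambda^i\}\big| .$$

This counts the points of $U$ in a slab around the hyperplane $\eta$. The key step compares three consecutive slabs, with an error that does not depend on the size of $U$.

**Lemma 3.3** *For every $U\subset P$ and $1\le i\le J-1$, the function*

$$X_i=\Big(V_i-\kappa V_{i-1}-\frac{V_{i+1}}{4\kappa}\Big)_+$$

*satisfies $\mathbb EX_i=O(\kappa^3\Lambda^{i-1})$.*

*Proof* Put $L=\Lambda^i$, $\Delta=\Lambda L/4$ and $\theta_0=kN/\Delta$.

*Step 1. The test function.* Define

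$$\phi(t)=\mathbf 1_{\{|t|\le L\}}-\psi(\Lambda t/L)\,\mathbf 1_{\{|t|\le L/\Lambda\}} .$$

This function is even, is supported in $[-L,L]$, and satisfies $|\phi|\le2\kappa$. Moreover,

$$V_i(\eta)-\kappa V_{i-1}(\eta)\le\sum_{\xi\in U}\phi(s(\xi,\eta)).\tag{7}$$

By (6) and symmetry, the moments of $\phi$ of orders $0,\dots,d-1$ vanish. Also,

$$\int|\phi(t)|\,|t|^d\,dt\le2L^{d+1}+2\kappa(L/\Lambda)^{d+1}=O(L^{d+1}).$$

Taylor's formula for the exponential therefore gives $|\hat\phi(\theta)|=O(L^{d+1}|\theta|^d)$.

Let $\phi_0$ be the inverse Fourier transform of $\hat\phi\,\mathbf 1_{[-\theta_0,\theta_0]}$, and let $\phi_1=\phi-\phi_0$. Both functions are real and even. Since $L\theta_0=4kN/\Lambda$,

$$\kappa\|\phi_0\|_\infty=O\big(\kappa(L\theta_0)^{d+1}\big)=O(N^{d+1}/\Lambda^2)=O(N^{1-d}).$$

For large $N$ we thus have

$$\|\phi_0\|_\infty\le\frac1{8\kappa}.\tag{8}$$

*Step 2. Localization.* Divide each side of $Y$ into $H/\Delta=4\Lambda^{J-i-1}$ equal parts. Let $Y'$ be one of the resulting boxes. It has side $1/\theta_0$ in each coordinate of $a$, and side $\Delta$ in $c$. It suffices to bound the average of $X_i$ over $Y'$.

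For fixed $\xi\in P$, the value $s(\xi,\eta)$ varies by at most $2\Delta$ on $Y'$. Let

$$U'=\{\xi\in U:|s(\xi,\eta')|\le L\text{ for some }\eta'\in Y'\}.$$

Because $L+2\Delta\le\Lambda L$, we have

$$|U'|\le V_{i+1}(\eta)\quad\text{for every }\eta\in Y'.\tag{9}$$

For $\eta\in Y'$, only points of $U'$ contribute to the sum in (7). If $U'$ is empty, then $X_i=0$ on $Y'$. Otherwise put $\Psi(\eta)=\sum_{\xi\in U'}\phi_1(s(\xi,\eta))$. By (7), (8) and (9),

$$X_i\le\Big(\Psi-\frac{|U'|}{8\kappa}\Big)_+\le\frac{2\kappa\,\Psi^2}{|U'|}\quad\text{on }Y'.\tag{10}$$

The second inequality follows from $\Psi-t\le\Psi^2/(4t)$, which holds for all $t>0$.

*Step 3. The high frequencies.* Let

$$f_u(t)=\sum_{z:(u,z)\in U'}\phi_1(t-z),\qquad \tilde f_u(t)=\sum_{z:(u,z)\in U'}\phi(t-z).$$

Then $\Psi(a,c)=\sum_uf_u(a^Tu+c)$. The transform of $f_u$ vanishes on $[-\theta_0,\theta_0]$ and agrees with that of $\tilde f_u$ elsewhere. By Lemma 3.2 with $\ell=1/\theta_0$, the average of $\Psi^2$ over $Y'$ is at most

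$$\frac{2^k}{\Delta}\sum_u\|\tilde f_u\|_2^2 .$$

An interval of length $2L$ contains at most $3L$ integers, so $\|\tilde f_u\|_\infty\le6\kappa L$. Furthermore $\sum_u\|\tilde f_u\|_1\le4\kappa L|U'|$. The average of $\Psi^2$ is therefore at most

$$\frac{2^k\cdot24\,\kappa^2L^2|U'|}{\Delta}=O\big(\kappa^2\Lambda^{i-1}|U'|\big).$$

When this is inserted into (10), the factor $|U'|$ cancels and the lemma follows. □

Lemma 3.3 says that the rescaled counts form an almost convex sequence. The last term of this sequence is small, so the sequence cannot begin with a large increase.

**Lemma 3.4** *For every $U\subset P$ we have $\mathbb E\,(V_1-2\kappa V_0)_+=O(H)$.*

*Proof* Put $\tilde V_i=(2\kappa)^{-i}V_i$. The definition of $X_i$ gives

$$\tilde V_i-\tilde V_{i-1}\le\tilde V_{i+1}-\tilde V_i+2(2\kappa)^{-i}X_i,\qquad1\le i\le J-1 .$$

Hence, for each $j=1,\dots,J$,

$$\tilde V_1-\tilde V_0\le\tilde V_j-\tilde V_{j-1}+2\sum_{i=1}^{J-1}(2\kappa)^{-i}X_i .$$

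Average over $j$, use $(\tilde V_J-\tilde V_0)/J\le\tilde V_J$, and multiply by $2\kappa$. This yields

$$(V_1-2\kappa V_0)_+\le(2\kappa)^{1-J}V_J+2\sum_{i=1}^{J-1}(2\kappa)^{1-i}X_i .$$

We have $V_J\le|P|=4H^{d-1}$ and $\kappa^J\ge H^{d-1}$, so the first term is $O(\kappa)$. By Lemma 3.3 and $\Lambda\le\kappa$, the second term has average $O(\kappa^3)=O(H)$. □

**Theorem 3.2** *Let $d\ge4$ be even, let $P$ and $Y$ be given by (5), and put $M=|P|$. Then, as $N\to\infty$,*

$$\operatorname{rk}_+S_d=\Omega\big(M^{1-2/(d-1)}/\log M\big).$$

*Proof* We apply Lemma 3.1 with

$$W=\mathbf 1_{\{|s|\le\Lambda\}}-2\kappa\,\mathbf 1_{\{|s|\le1\}} .$$

Condition (i) holds with $\sigma=2\Lambda^d$ and $\bar\sigma=2(4H)^d$. By Lemma 3.4, condition (iii) holds with $\rho=O(H)$.

To check (ii), fix $\eta$ and $u$. Since $a^Tu+c\in[H,3H]$, some $z\in\{0,\dots,4H-1\}$ has $\Lambda-1<s\le\Lambda$. It contributes at least $(\Lambda-1)^d$ to $\sum_\xi WS_d$. Negative contributions come from at most three values of $z$, and each is at least $-4\kappa$. For large $N$ we have $(\Lambda-1)^d-12\kappa\ge\Lambda^d/2$. Hence (ii) holds with $T=N^k\Lambda^d/2$.

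Since $N^k=H^{d-2}$, Lemma 3.1 gives $\operatorname{rk}_+S_d=\Omega(H^{d-3}/\log H)$. The theorem follows from $M=4H^{d-1}$. □

We next convert these functions into objectives. Take either the data of Theorem 3.1, with $d=2$, or the data (5). Put

$$M=|P|,\qquad q=\binom{k+d+1}{d}-1,\qquad\Gamma=((k+2)M)^d .$$

Let $\chi_1,\dots,\chi_{q-1}$ be the nonconstant monomials in $(u,z)$ of degree at most $d$, other than $z^d$. Define a polynomial map $F=(F_1,\dots,F_q)$ and a polytope $\Pi$ by

$$F_q=-z^d+\Gamma\sum_{j<q}\chi_j,\qquad F_j=F_q-2q\Gamma\chi_j\quad(j<q),\qquad\Pi=\operatorname{conv}F(P).\tag{11}$$

**Theorem 3.3** *The polytope $\Pi\subset\mathbb R^q$ has exactly $M$ vertices. All of them are extreme supported outcomes, and their coordinates are integers of absolute value $M^{O(1)}$. Every $\frac12$-model of $\Pi$, and in particular every extended formulation, has size at least $\operatorname{rk}_+S_d-q-1$. Consequently:*

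(i) *For the data of Theorem 3.1 we have $q=5$, and the size is $\Omega(M^{1/4}/\log M)$.*

(ii) *Let $\delta>0$, and use the data (5) with an even $d\ge4$ such that $2/(d-1)<\delta$. Then $q$ does not depend on $N$, and the size is at least $M^{1-\delta}$ for all large $N$.*

*Proof* The bound on the coordinates is clear from (11). Given numbers $\omega_1,\dots,\omega_{q-1}\in[-\Gamma,\Gamma]$, set

$$\mu_j=\frac{\omega_j+\Gamma}{2q\Gamma}\quad(j<q),\qquad\mu_q=1-\sum_{j<q}\mu_j .$$

Then $\mu\in\Omega_q$ and

$$-\mu^TF=z^d+\sum_{j<q}\omega_j\chi_j.\tag{12}$$

For $(u_0,z_0)\in P$, the polynomial $(z-z_0)^d+\|u-u_0\|^2$ has the form (12) up to an additive constant. Its only minimizer is $(u_0,z_0)$. Hence the $M$ points of $F(P)$ are distinct, and each is the unique maximizer over $\Pi$ of some weighted sum. Each is therefore a vertex of both $\Pi$ and $\Pi-\mathbb R^q_+$.

For $\eta=(a,c)\in Y$, the coefficients of $(z-a^Tu-c)^d$ are at most $(1+\|a\|_1+|c|)^d\le\Gamma$ in absolute value. By (12) there is $\mu_\eta\in\Omega_q$ with

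$$c^d-\mu_\eta^TF(\xi)=s(\xi,\eta)^d\ge0\quad\text{for all }\xi\in P .$$

Apply Proposition 2.1 with $o_\xi=F(\xi)$, $\bar v_\eta=c^d$ and $\varepsilon=\frac12$. It shows that a model of size $R$ satisfies $\operatorname{rk}_+S_d\le R+q+1$. Statements (i) and (ii) now follow from Theorems 3.1 and 3.2. □

Since $q\le(k+2)^d$ and $k<3d^3$, one can take $q=\exp(O(\delta^{-1}\log\delta^{-1}))$ as $\delta\to0$.

Theorem 3.1 also shows that the logarithmic approximation of [7], which applies to $2\times2$ positive semidefinite matrices, does not extend to the next order.

**Corollary 3.1** *Let $\mathcal K$ be a set of symmetric $3\times3$ matrices that is a linear image of a polyhedron with $R$ inequalities. Suppose that $\mathcal K$ contains all positive semidefinite matrices, and that $X+\varepsilon(\operatorname{tr}X)I\succeq0$ for all $X\in\mathcal K$. Then $R=\Omega(\varepsilon^{-1/4}/\log(1/\varepsilon))$ as $\varepsilon\to0$.*

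*Proof* Use the data of Theorem 3.1 with $N=\lfloor(6\varepsilon)^{-1/2}\rfloor$. Let $X_\xi$ be the outer product of $(u/N,z/N,1)^T$ with itself, and let $r_\eta=(-a,1,-c/N)^T$. Then $\operatorname{tr}X_\xi\le3$ and $\|r_\eta\|^2\le2$.

Taking traces in the hypothesis shows that $\operatorname{tr}X\ge0$ on $\mathcal K$. Hence the linear function $N^2(r_\eta^TXr_\eta+2\varepsilon\operatorname{tr}X)$ is nonnegative on $\mathcal K$. By duality, it is a nonnegative combination of the $R$ slacks and the constant $1$. Its value at $X_\xi$ is $s^2+2\varepsilon N^2\operatorname{tr}X_\xi$. Adding the nonnegative function $1-2\varepsilon N^2\operatorname{tr}X_\xi$ of $\xi$ gives $\operatorname{rk}_+S_2\le R+2$. Theorem 3.1 completes the proof. □

## 4 Bilevel instances and the size of their linear models

We now construct small problems (1) whose outcome sets satisfy

$$F(P)\subset\mathcal O\subset\Pi.\tag{13}$$

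Then $\operatorname{conv}\mathcal O=\Pi$, so Theorem 3.3 applies to them. In each construction the leader chooses $x\in[0,1]^n$ and the follower solves the program of Proposition 2.2. The bounds $x\le e$ are included among the rows of $A_1x+A_2y\le b$, so (A) holds. Constant terms in the leader's objectives are carried by one lower level variable whose recursion sets it to $1$.

**Theorem 4.1** *For every integer $r\ge3$ there is a problem (1) with $q=5$, $n=2$, $l=1$, $O(r)$ variables and constraints, and rational coefficients of $O(r)$ bits, such that:*

(i) *for rational $\mu$, the value $v(\mu)$ can be computed in time polynomial in $r$ and the encoding length of $\mu$;*

(ii) *every $\frac12$-model has size $\Omega(2^{r/2}/r)$.*

*Proof* We use the folding construction for the square function (see [7, 22]). For $\tau_0\in[0,1]$ put

$$\tau_j=\max\{2\tau_{j-1}-1,\ 1-2\tau_{j-1}\},\qquad \mathrm{sq}_r(\tau_0)=\tau_0+\sum_{j=1}^r4^{-j}(\tau_j-1).$$

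By induction, $\tau_j$ is affine between consecutive multiples of $2^{-j}$, and takes the values $0$ and $1$ alternately at these multiples. The identity

$$\tau_{j-1}^2-\tau_{j-1}=\tfrac14(\tau_j^2-\tau_j)+\tfrac14(\tau_j-1)$$

gives $\tau_0^2=\mathrm{sq}_r(\tau_0)+4^{-r}(\tau_r^2-\tau_r)$. Thus $\mathrm{sq}_r$ is the piecewise linear interpolant of the square at the multiples of $2^{-r}$.

Take the data of Theorem 3.1 with $N=2^r$, and set $(u,z)=Nx$. By Proposition 2.2, a follower with $O(r)$ variables and constraints evaluates the recursions for

$$\mathrm{sq}_r(x_1),\qquad \mathrm{sq}_r(x_2),\qquad \mathrm{sq}_{r+1}\big((x_1+x_2)/2\big).$$

Each $F_j$ is a linear combination of $u$, $z$, $u^2$, $z^2$ and $(u+z)^2$. To obtain the leader's objectives, replace the three squares by $N^2$, $N^2$ and $4N^2$ times the three displayed functions, respectively.

The resulting outcome map agrees with $F$ on $P$. It is affine on each triangle cut out by the lines on which $u$, $z$ or $u+z$ is an integer, and the vertices of these triangles lie in $P$. This proves (13), and (ii) follows from Theorem 3.3(i).

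By (13), $v(\mu)$ is the maximum of a quadratic polynomial over the integer points of a square. Del Pia and Weismantel [23] prove that a quadratic polynomial with integer coefficients can be minimized over the integer points of a rational polyhedron in the plane in polynomial time. After clearing denominators, this gives (i). □

By Remarks 2.1 and 2.2, every problem with $O(r)$ variables and constraints has a $0$-model of size $2^{O(r)}$. Theorem 4.1 is therefore optimal up to the constant in the exponent.

**Theorem 4.2** *For every $\delta>0$ there is a number $q$ such that, for infinitely many $M$, there is a problem (1) with the following properties:*

(i) *it has $q$ upper level objectives, $n=l=1$, and encoding length $(\log M)^{O(1)}$, where the exponent depends on $\delta$;*

(ii) *it has exactly $M$ extreme supported outcomes, and hence a $0$-model of size $M$;*

(iii) *every $\frac12$-model has size at least $M^{1-\delta}$.*

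*Proof* Take the data of Theorem 3.3(ii). Then $M=2^r$ for some $r$, and binary expansion of the coordinates identifies $P$ with $\{0,1\}^r$. In terms of the bits $\zeta_j$, the map $F$ is a multilinear polynomial

$$F=\sum_{1\le|I|\le d}F_I\prod_{j\in I}\zeta_j,\qquad F_I\in\mathbb Z^q .$$

It has $O(r^d)$ terms, with coefficients of $O(r)$ bits.

We extract the bits from $x\in[0,1]$ by the ternary recursion used in [6]. Put $\tau_0=x$ and, for $j=1,\dots,r$,

$$
\begin{aligned}
\alpha_j&=\max\{0,3\tau_{j-1}-1\},&\qquad\alpha_j'&=\max\{0,3\tau_{j-1}-2\},\\
\zeta_j&=\alpha_j-\alpha'_j,&\tau_j&=3\tau_{j-1}-2\zeta_j .
\end{aligned}
$$

Checking the three thirds of $[0,1]$ shows that $\zeta_j,\tau_j\in[0,1]$ and $\alpha_j,\alpha'_j\in[0,2]$. For $\bar\zeta\in\{0,1\}^r$, the choice $x=\sum_j2\bar\zeta_j3^{-j}$ gives $\zeta=\bar\zeta$.

Finally, put $y_I=\max_{j\in I}(1-\zeta_j)$ for $1\le|I|\le d$. By Proposition 2.2, a follower of size polynomial in $r$ evaluates all these quantities. Let the leader's objective vector be

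$$\sum_IF_I(1-y_I)=\sum_IF_I\min_{j\in I}\zeta_j=\int_0^1F\big(\mathbf 1_{\{\zeta_1>t\}},\dots,\mathbf 1_{\{\zeta_r>t\}}\big)\,dt .$$

This is the Lovász extension of $F$. It always lies in $\Pi$, and it equals $F(\zeta)$ when $\zeta$ is binary. Hence (13) holds, and Theorem 3.3 gives (ii) and (iii). □

For these instances the exact penalized problem (2) has polylogarithmically many variables and constraints. Its only nonlinear term is a multiple of the product of the scalar $x$ and the linear form $w^TA_1$.

The next corollary shows that the bounds are not caused by nonconvexity of the Pareto front. It also shows that a second lower level objective can take the place of the upper level variable.

**Corollary 4.1**

(i) *The lower bounds of Theorems 4.1 and 4.2 hold for problems whose outcome set is the convex polytope $\Pi$ itself, with $n=18$ and $n=2q+2$, respectively. These problems have size of the same order. The bounds apply to every linear multiobjective problem with the same Pareto front.*

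(ii) *Theorem 4.2 also holds with $n=0$ and $l=2$.*

*Proof* (i) Take $q+1$ copies $(x^i,y^i)$ of the variables, and add upper level variables $t_i\ge0$ with $\sum_it_i=1$. Impose $A_1x^i+A_2y^i\le t_ib$. At each level, use the sum of the objectives of the copies.

The follower's problem separates over the copies. If $t_i>0$, the $i$th copy is the original problem scaled by $t_i$. If $t_i=0$, its variable bounds force $(x^i,y^i)=0$. The outcomes are therefore exactly the convex combinations of $q+1$ points of $\mathcal O$. By Carathéodory's theorem they form $\Pi$. The last assertion follows from Remark 2.2.

(ii) Make $x$ a lower level variable $y_0\in[0,1]$, and give the follower the two objectives $y_0$ and $-\sum_{j\ge0}8^{-j}y_j$. Let $y^*(x)$ be the vector produced by the recursion from $x$.

The coefficients of $y_0$ in the recursion are at most $3$. Hence the proof of (4), with the index $0$ included, applies to the difference between any feasible point with $y_0\ge x$ and the point $(x,y^*(x))$. Every other such point thus has a strictly smaller second objective. It follows that the efficient set is exactly $\{(x,y^*(x)):x\in[0,1]\}$, and the outcome set is unchanged. □

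## 5 Conclusion

We have shown that the bilinear term in the duality gap penalty cannot in general be replaced by a linear system of moderate size. With five upper level objectives the replacement may need exponentially many inequalities. With a sufficiently large fixed number of objectives it may need $M^{1-\delta}$ inequalities, while listing the $M$ extreme supported outcomes always suffices. In polyhedral terms, the worst-case exponent of extension complexity in dimension $q$, measured against the number of vertices, tends to $1$ as $q$ grows.

The bounds concern linear models with absolute error at most $\frac12$ on outcomes of magnitude $M^{O(1)}$. They do not exclude small models of coarse relative accuracy, or models with integer variables or semidefinite constraints. We have not treated two, three or four objectives, and we do not know the exact exponent for five.
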